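# CONFORMALIZED SURVIVAL ANALYSIS WITH SQUARED COVERAGE ERROR FROM AT-RISK CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study lower predictive bounds (LPBs) on a survival time under general right censoring. Davidov et al. (2025) calibrate such bounds with a classifier for the event indicator, and their coverage deficit is linear in its error. Later methods obtain a product of two errors, which is again linear when the survival model is wrong. We show that a classifier for another fully observed label, whether the subject is still at risk, gives a finite-sample deficit bounded by the *square* of its error, for every survival model. The same procedure also satisfies a product bound. We prove that the worst-case deficit is optimal, including its constant, and that neither the event probability nor the censoring distribution supports such a guarantee. Finally, under continuous censoring, we determine the least overcoverage of any rule whose validity rests on $k$ classifiers. It is of order $1/k$, and our method attains the leading constant.

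## 1 INTRODUCTION

A survival study seeks to predict an event time $T$ from covariates $X$, although follow-up may stop earlier, at a censoring time $C$. We consider i.i.d. copies of $(X,T,C)$ with $T,C\in[0,\infty]$. Under **general right censoring**, the dataset $\mathcal D$ records only $X$, the time $\tilde T=\min(T,C)$, and the indicator $e=\mathbb I\{T<C\}$. We work under the standard condition below.

**Assumption 1.1** (Conditionally independent censoring)**.** $C\perp T\mid X$.

### 1.1 THE NEED FOR BOUNDS THAT TOLERATE ESTIMATED WEIGHTS

**Definition 1.1.** *The coverage of a data-dependent function $\hat L$ is $\mathbb P(T\ge \hat L(X)\mid\mathcal D)$, where $(X,T)$ is a new draw. We call $\hat L$ a PAC-type LPB at level $\alpha$ with tolerance $\delta$ if its coverage is at least $1-\alpha$ with probability at least $1-\delta$.*

Informative LPBs correct for censoring through estimated weights, so they meet this definition only up to a deficit $\Delta$. Flexible classifiers converge slowly, and a deficit linear in their error can dominate the sampling error. A product bound helps only when a second model is also accurate. We ask whether the deficit can be of second order with no requirement on the survival model.

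### 1.2 OUR CONTRIBUTIONS

We strengthen Theorem 3.1 of Davidov et al. (2025) in three ways.

1. **A squared deficit.** Their term $\mathbb E|\hat w/w-1|$ becomes $\mathbb E(\sqrt{\hat w/w}-1)^2$, where $1/w$ is now the probability of being at risk. The deficit is simultaneously bounded by a product of errors (Theorem 3.1).
2. **Less overcoverage.** With accurate inputs, one at-risk classifier is at least as informative as their oracle `fused` method, up to sampling error. With $k$ classifiers, the overcoverage vanishes under censoring at $k$ scheduled times and is $O(1/k)$ in continuous time (Theorem 3.2).
3. **Matching lower bounds.** Both the deficit and the overcoverage are optimal in their constants. Moreover, the oracle `fused` method is the best that can be done with the event probability, so the change of label is necessary (Theorems 3.3 and 3.4).

## 2 BACKGROUND AND RELATED WORK

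Split $\mathcal D$ into training data and $n\ge2$ calibration points indexed by $\mathcal I_{\rm cal}$. We condition on the training data throughout. They supply finite, nonnegative candidate bounds $\hat q_\tau(x)$, typically estimated quantiles of $T\mid X=x$, for $\tau$ in a grid of $M$ points. Write $\alpha(\tau)=\mathbb P(T<\hat q_\tau(X))$ and

$$S(t\mid x)=\mathbb P(T\ge t\mid x),\qquad G(t\mid x)=\mathbb P(C\ge t\mid x),\qquad H(t\mid x)=\mathbb P(\tilde T\ge t\mid x).$$

Assumption 1.1 gives $H=SG$.

### 2.1 CALIBRATION WITH THE EVENT PROBABILITY

Candès et al. (2023) and Gui et al. (2024) treat the case where $C$ is always observed. Davidov et al. (2025) remove this requirement. Let $p=\mathbb P(e=1\mid X)$, assumed positive, and let $a=\mathbb P(e=1,\tilde T<\hat q_\tau(X)\mid X)$. Their `naive` and `focused` methods bound the conditional miscoverage by $1-H(\hat q_\tau(X)\mid X)$ and by $a/p$, respectively. Their `fused` method chooses between these at each $x$. With the best choice, it estimates

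$$\alpha^*_{\rm fused}(\tau)=\mathbb E\min\{a/p,\;1-H(\hat q_\tau(X)\mid X)\}\ \ge\ \alpha(\tau).$$

Their Theorem 3.1 has deficit $\sup_\tau\mathbb E|\rho/\mathbb E\rho-1|+O(n^{-1/2})$, where $\rho$ is the ratio of the estimated weight to the true one.

### 2.2 CALIBRATION WITH A CENSORING MODEL

Sesia & Svetnik (2025) impute $C$ and prove asymptotic double robustness. Farina et al. (2025) and Si & Qiu (2025) calibrate with the efficient influence function. Wang et al. (2026) and Mao (2026) extend that approach to richer histories. The bias in these influence-function methods is a product of censoring-model and outcome-model errors. For example, Theorem 3 of Mao (2026) bounds the finite-sample deficit by such a product plus $O(n^{-1/2})$.

Our score is a binned form of the same influence function, which goes back to Hubbard et al. (2000). What we add is that, when it is parametrized by $H$ and binned appropriately, convexity bounds its harmful bias by the squared error in $H$ alone. One-sided robustness obtained from convex duality appears in other problems in Dorn et al. (2021) and Ji et al. (2023).

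## 3 PROPOSED METHODS

### 3.1 AT-RISK CALIBRATION

Fix $\tau$, and retain the subjects whose status at $\hat q_\tau(X)$ is known. These have $Y+D=1$, where

$$Y=\mathbb I\{\tilde T\ge\hat q_\tau(X)\},\qquad D=\mathbb I\{e=1,\ \tilde T<\hat q_\tau(X)\}.$$

Their survival rate $s=\mathbb E[Y\mid X]/\mathbb E[Y+D\mid X]$ is at most $S(\hat q_\tau(X)\mid X)$, by Lemma A.1.

The usual weight would be the inverse probability of retention. We instead let $\hat w$ estimate $1/\mathbb E[Y\mid X]$, and set $\rho=\hat w\,\mathbb E[Y\mid X]$. Then $\mathbb E[\hat wY]=\mathbb E\rho$ and $\mathbb E[\hat w(Y+D)]=\mathbb E[\rho/s]$. The Cauchy–Schwarz inequality gives

$$1-\alpha(\tau)\ \ge\ \mathbb E s\ \ge\ \frac{(\mathbb E\sqrt\rho)^2}{\mathbb E[\rho/s]}=\frac{\mathbb E[\hat wY]}{\mathbb E[\hat w(Y+D)]}\cdot\frac{(\mathbb E\sqrt\rho)^2}{\mathbb E\rho}.$$

The first factor is a weighted coverage rate that the calibration data can estimate. The second equals $1-\operatorname{Var}(\sqrt\rho)/\mathbb E\rho$, so the weight error enters only at second order.

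### 3.2 CHAINED CALIBRATION

To reduce the gap between $s$ and $S$, we apply the construction on successive intervals. For each $\tau$, use the training data to choose knots $0=t_0\le t_1(x)\le\dots\le t_k(x)=\hat q_\tau(x)$. Suppressing $\tau$ and $X$, define

$$Y_j=\mathbb I\{\tilde T\ge t_j\},\qquad D_j=\mathbb I\{e=1,\ t_{j-1}\le\tilde T<t_j\},$$

$$H_j=\mathbb E[Y_j\mid X],\quad a_j=\mathbb E[D_j\mid X],\quad s_j=\frac{H_j}{H_j+a_j},\quad S_j=S(t_j\mid X),\quad\sigma_j=\frac{S_j}{S_{j-1}}.$$

We assume $H_k>0$ almost surely. The product $\prod_js_j$ is the grouped product-limit value (Kaplan & Meier, 1958) with censorings placed first in each interval.

The method takes two fitted inputs:

- weights $\hat w_j(x)\in(0,\gamma]$, estimating $1/H_j$ through a classifier for $Y_j$;
- guesses $\hat s_j(x)\in(0,1]$ of $s_j$ or $\sigma_j$, which may be constants.

With $\hat S_j=\hat s_1\cdots\hat s_j$ and $\hat S_0=1$, the score is

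$$\phi_\tau=\hat S_k\Big[1+\sum_{j=1}^k\hat w_j\{(1-\hat s_j)Y_j-\hat s_jD_j\}\Big].\tag{1}$$

Appendix A shows that it lies in an interval of length $R=\gamma+|\gamma-1|$. When $\hat S_k$ is constant, we take $R=\gamma$.

---

**Algorithm 1** `chained` calibration

1. For each $\tau$, compute the mean $\bar\phi_\tau$ and unbiased sample variance $\hat V_\tau$ of (1) over $\mathcal I_{\rm cal}$.
2. Set
$$\hat\alpha^+(\tau)=1-\bar\phi_\tau+\sqrt{\frac{2\hat V_\tau\log(2/\delta)}{n}}+\frac{7R\log(2/\delta)}{3(n-1)}.$$
3. Let $\hat\tau$ be the largest grid point such that $\hat\alpha^+(\tau)\le\alpha$ at every grid point $\tau\le\hat\tau$.
4. **Return** $\hat L=\hat q_{\hat\tau}$, or $\hat L=0$ if there is no such point.

---

Step 3 is fixed-sequence testing, as in Angelopoulos et al. (2021).

### 3.3 THEORETICAL GUARANTEES

Let $\rho_j=\hat w_jH_j$ be the ratio of estimated to true weight, and put $g=(\rho_1\cdots\rho_k)^{1/(k+1)}$. For $v\in(0,1]^k$, define

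$$\operatorname{Rem}(v)=\sum_{j=1}^k\Big|\frac{\rho_j\hat S_j}{v_1\cdots v_j}-1\Big|\,|v_j-\hat s_j|.$$

**Theorem 3.1** (Calibration with squared weight error)**.** *Fix $\alpha,\delta\in(0,1)$. Under Assumption 1.1, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathbb P(T\ge\hat L(X)\mid\mathcal D)\ \ge\ 1-\alpha-\mathbb E\min\{\Delta_{\rm sq},\Delta_{\rm prod},\Delta_{\rm osc}\}.$$

*The expectation is over $X$ at $\tau=\hat\tau$, and is read as zero if no grid point is selected. The three terms are*

$$\begin{aligned}
\Delta_{\rm sq}&=\hat S_k\Big[1+\sum_j\rho_j-(k+1)g\Big]\ \le\ \sum_j(\rho_j-1-\log\rho_j),\\
\Delta_{\rm prod}&=\min\{\operatorname{Rem}(\sigma),\operatorname{Rem}(s)\},\\
\Delta_{\rm osc}&=(1-\min_j\rho_j)^2+(1-\hat S_k)(\max_j\rho_j-\min_j\rho_j).
\end{aligned}$$

*In particular, $\Delta_{\rm sq}\le(\sqrt{\rho_1}-1)^2$ when $k=1$.*

The proof is in Appendix A. It needs no continuity of $T$ or $C$, and no monotonicity of $\hat q_\tau$.

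**The squared term.** The quantity $\mathbb E(\rho_j-1-\log\rho_j)$ is the excess risk of $\hat w_j$ under the loss $wY_j-\log w$. For $k=1$, the deficit is also at most $\gamma^2\,\mathbb E(H_1-1/\hat w_1)^2$. A classifier with $L^2$ error $\varepsilon$ across the grid therefore costs $O(\varepsilon^2)$ in coverage, whatever $\hat q_\tau$ and $\hat s$ are.

**The product term.** Writing $\hat G_j=1/(\hat w_j\hat S_j)$, we have

$$\operatorname{Rem}(\sigma)=\sum_j\big|G(t_j\mid X)/\hat G_j-1\big|\,|\sigma_j-\hat s_j|.$$

This is the binned form of the usual doubly robust remainder, so that protection is retained. If the weights are correct and the survival model is wrong, this remainder can be of constant order, while $\Delta_{\rm sq}=0$.

**The last term** controls the deficit uniformly in $k$.

Constant guesses give a form with no second model.

**Corollary 3.1.** *If $\hat S_k\equiv1-\alpha$, then with probability at least $1-\delta$ the coverage is at least $(1-\alpha)A$, where, at $\hat\tau$,*

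$$A=\frac{(\mathbb E g)^{k+1}}{(k^{-1}\sum_j\mathbb E\rho_j)^k}.$$

*For $k=1$, we have $1-A\le\mathbb E(\sqrt{\rho_1/\mathbb E\rho_1}-1)^2$.*

Any first-order deficit can be made quadratic by lowering the nominal level, at the cost of overcoverage on every distribution. The next result shows that our guarantee is not obtained this way. Let $\kappa\ge1$ satisfy $\mathbb P(C>t_{j-1}\mid X)\le\kappa\,G(t_j\mid X)$ almost surely, for all $j$ and $\tau$. Put

$$\epsilon_n=R\left[\sqrt{\frac{\log(M/\delta)}{2n}}+\sqrt{\frac{\log(2/\delta)}{2(n-1)}}+\frac{7\log(2/\delta)}{3(n-1)}\right].$$

**Theorem 3.2** (Informativeness)**.** *Under Assumption 1.1, with probability at least $1-\delta$, every grid point with $\hat\alpha^+(\tau)>\alpha$ satisfies*

$$\min\{\alpha^*_{\rm fused}(\tau),\ \kappa\,\alpha(\tau)\}\ \ge\ \alpha-\epsilon_n-\mathbb E\operatorname{Rem}(s),$$

$$\{1+\gamma(\kappa-1)\}\,\alpha(\tau)\ \ge\ \alpha-\epsilon_n-\mathbb E\operatorname{Rem}(\sigma).$$

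The proof is in Appendix A. Up to sampling and product errors, the algorithm never stops before the oracle `fused` method does.

If $C$ has no mass strictly between consecutive knots, then $\kappa=1$ and there is no structural overcoverage. If instead $H_k\ge h$ and the knots satisfy $H_j=H_k^{j/k}$, we may take $\kappa=h^{-1/k}=1+O(1/k)$. This follows from $G(t_{j-1}\mid X)/G(t_j\mid X)\le H_{j-1}/H_j$.

### 3.4 MATCHING LOWER BOUNDS

In this subsection, every distribution has $X$ uniform on $[0,1)$ and satisfies Assumption 1.1. We fix a reference distribution $P^\circ$ under which $(T,C)$ is independent of $X$. Its survival functions are $S^\circ$ and $H^\circ$, and $S^\circ(q_\alpha)=1-\alpha$.

The true quantiles under $P^\circ$ are constant in $x$, so we use constant candidates. A *rule* is any possibly randomized map from $n$ observations to a number $\hat L$. It may be designed with full knowledge of $P^\circ$.

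A sequence of rules is *exact* if $\hat L\to q_\alpha$ in $P^\circ$-probability. A level $c$ is *unattainable* on a class $\mathcal P$ if every exact sequence has $\sup_{P\in\mathcal P}P(\text{coverage}<c)\to1$.

**Theorem 3.3** (Optimality of the deficit)**.** *Let $\alpha<1/2$ and $t_j=jq_\alpha/k$. Under $P^\circ$, let $T$ be standard exponential and $C$ uniform on $\{t_0,\dots,t_{k-1},\infty\}$.*

*(a) There is $\varepsilon_0>0$ with the following property. Let $\nu$ be a finitely supported law on $[1-\varepsilon_0,1+\varepsilon_0]^k$ with mean $(1,\dots,1)$, and compute $A$ from $\rho\sim\nu$. Every $c>(1-\alpha)A$ is unattainable on the class where $(H(t_j\mid X)/H^\circ(t_j))_{j\le k}$ has law $\nu$.*

*(b) Let $k=1$ and $0<\varepsilon<1-2\alpha$. The level $1-\alpha-\alpha\varepsilon$ is unattainable on the class where $\mathbb P(e=1\mid X)$ and all $G(t\mid X)$ are within relative error $\varepsilon$ of their reference values.*

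Corollary 3.1 matches (a). Run Algorithm 1 at level $\alpha+n^{-1/4}$, with the single candidate $q_\alpha$, weights $1/H^\circ(t_j)$, and equal constant guesses whose product is $1-\alpha-n^{-1/4}$. This sequence is exact, and it guarantees $(1-\alpha-n^{-1/4})A$ on the whole class. Part (b) shows that a first-order loss is unavoidable for the event-probability and censoring weights of Section 2.

We turn to continuous censoring. Let $Z=(Z_1,\dots,Z_k)$ be bounded measurable functions of $(X,\tilde T,e)$, which we call labels. A rule is *$Z$-valid* if it is a PAC-type LPB under every distribution having the same regression functions $\mathbb E[Z_j\mid X]$ as $P^\circ$.

**Theorem 3.4** (Optimality of the overcoverage)**.** *Under $P^\circ$, suppose $T$ is finite and $T,C$ have positive, continuously differentiable hazards $\lambda_T,\lambda_C$ on $[0,\infty)$. Set $J=\int_0^{q_\alpha}\sqrt{\lambda_T\lambda_C}$. All constants below depend only on $P^\circ$ and $\alpha$, and the lower bounds hold for every $n$.*

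*(a) An $e$-valid rule has $P^\circ(\hat L\ge q)\le\delta$ for every candidate $q$ at which $\alpha^*_{\rm fused}>\alpha$.*

*(b) For any $k$ labels, the coverage of a $Z$-valid rule is, with $P^\circ$-probability at least $1-\delta$, at least*

$$1-\alpha+\frac{(1-\alpha)J^2}{2k}-O(k^{-4/3}).$$

*Conversely, for suitable inputs Algorithm 1 is $(Y_1,\dots,Y_k)$-valid, and its coverage under $P^\circ$ converges in probability, as $n\to\infty$, to $1-\alpha+(1-\alpha)J^2/(2k)+O(k^{-2})$.*

*(c) Let $K\ge1$. Suppose that under every distribution a rule has, with probability at least $1-\delta$, coverage at least*

$$1-\alpha-K\sup_{x,\;t\le q_\alpha}|H(t\mid x)/H^\circ(t)-1|^2.$$

*Then its coverage is at least $1-\alpha+c/K$ with $P^\circ$-probability at least $1-\delta$, for a constant $c>0$.*

Both theorems are proved in Appendix B. Since $\rho-1-\log\rho\le(\rho-1)^2$ for $\rho\ge1/2$, the rule in (b) satisfies the hypothesis of (c) with $K=4k$. Its trade-off between deficit and overcoverage therefore has the optimal order.

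## 4 A CLOSED-FORM EXAMPLE

Let $T$ and $C$ be independent exponentials with rates $1$ and $3$, independent of $X$, and let $\alpha=0.1$. Here $e$ is independent of $\tilde T$. The `naive`, `focused` and `fused` methods therefore all target the solution of $1-\exp(-4q)=0.1$.

Use equally spaced knots, correct weights and $\hat s_j=0.9^{1/k}$. Then $1/s_j-1=\{\exp(4q/k)-1\}/4$, and Algorithm 1 targets

$$q=\tfrac k4\log\{1+4(0.9^{-1/k}-1)\}.$$

| Method | Population LPB divided by $q_\alpha$ | Coverage |
|---|---|---|
| Oracle `fused` | 0.25 | 0.974 |
| `chained`, $k=1$ | 0.87 | 0.912 |
| `chained`, $k=2$ | 0.93 | 0.907 |
| `chained`, $k=5$ | 0.97 | 0.903 |

By Theorem 3.4(a), no rule whose validity rests on the event probability can improve on the first row.

## 5 DISCUSSION

Classifying at-risk status makes the coverage deficit quadratic in the classifier's error, with no condition on the survival model. Theorem 3.1 uses Assumption 1.1 only through $s_j\le\sigma_j$. That inequality also holds when $\mathbb P(C\ge t\mid T,X)$ is nonincreasing in $T$, so the guarantee extends to this form of dependent censoring.

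The results have limits. Our label differs from that of Davidov et al. (2025), and which label is easier to learn depends on the problem. A correct event classifier alone does not validate our method, nor can it validate any tighter one. Poor guesses $\hat s_j$ can make the LPB conservative. The lower bounds concern reference distributions without covariate effects, and the optimal constant in Theorem 3.4(b) uses knots tuned to the hazards. We have not evaluated the method on data.

## REFERENCES

Angelopoulos, Bates, Candès, Jordan & Lei (2021). Learn then test. arXiv:2110.01052.

Barber (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*.

Candès, Lei & Ren (2023). Conformalized survival analysis. *JRSS B*.

Davidov, Feldman, Shamai, Kimmel & Romano (2025). Conformalized survival analysis for general right-censored data. *ICLR*.

Dorn, Guo & Kallus (2021). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv preprint.

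Farina, Kuchibhotla & Tchetgen Tchetgen (2025). Doubly robust and efficient calibration of prediction sets for censored time-to-event outcomes. arXiv:2501.04615.

Gui, Hore, Ren & Barber (2024). Conformalized survival analysis with adaptive cut-offs. *Biometrika*.

Hubbard, van der Laan & Robins (2000). Nonparametric locally efficient estimation of the treatment specific survival distribution with right censored data and covariates in observational studies. In *Statistical Models in Epidemiology, the Environment, and Clinical Trials*.

Ji, Lei & Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv preprint.

Kaplan & Meier (1958). Nonparametric estimation from incomplete observations. *JASA*.

Mao (2026). Conformal prediction for censored life history data. arXiv:2611.15724.

Maurer & Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

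Robins & Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.

Sesia & Svetnik (2025). Doubly robust conformalized survival analysis with right-censored data. *ICML*.

Si & Qiu (2025). Training-set conditionally valid prediction sets with right-censored data. arXiv:2505.02213.

Tsiatis (1975). A nonidentifiability aspect of the problem of competing risks. *PNAS*.

Wang, Levis, Yang & Han (2026). History-aware conformal prediction sets for censored time-to-event outcomes. arXiv:2605.06581.

## A PROOFS FOR CHAINED CALIBRATION

### A.1 TWO LEMMAS

**Lemma A.1.** *Almost surely,*

$$1/\sigma_j-1\ \le\ 1/s_j-1\ \le\ \kappa(1/\sigma_j-1),\tag{2}$$

$$1-\prod_js_j\ \le\ \min\{a/p,\ 1-H_k,\ \kappa(1-S_k)\}.\tag{3}$$

*Proof.* On $\{t_{j-1}\le T<t_j\}$, the event $C\ge t_j$ implies $e=1$, and $e=1$ implies $C>t_{j-1}$. Hence

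$$(S_{j-1}-S_j)G(t_j\mid X)\le a_j\le(S_{j-1}-S_j)\,\mathbb P(C>t_{j-1}\mid X).$$

Dividing by $H_j=S_jG(t_j\mid X)$ proves (2). Bernoulli's inequality then gives $s_j\ge\sigma_j^\kappa$. Thus $1-\prod_js_j\le1-S_k^\kappa\le\kappa(1-S_k)$.

Next let $W_j=H_k+\sum_{i>j}a_i$. Since $W_j\le H_j$, we have $s_j\ge W_j/(W_j+a_j)=W_j/W_{j-1}$. Therefore $\prod_js_j\ge H_k/(H_k+a)$. The remaining bounds follow from $p\le H_k+a\le1$. ∎

Define

$$F(v)=\hat S_k\Big[1+\sum_j\rho_j(1-\hat s_j/v_j)\Big].$$

Taking conditional expectations in (1) gives $\mathbb E[\phi_\tau\mid X]=F(s)$. As $F$ is increasing, (2) gives $F(s)\le F(\sigma)$. We will also use

$$\hat S_k\sum_j(1-\hat s_j)\le\sum_j\hat S_{j-1}(1-\hat s_j)=1-\hat S_k.\tag{4}$$

At most one $D_j$ is nonzero, so (4) implies $\phi_\tau\in(1-\gamma)\hat S_k+[0,\gamma]$. This justifies the values of $R$.

**Lemma A.2.** *For all $v\in(0,1]^k$, $|F(v)-\prod_jv_j|\le\operatorname{Rem}(v)$. Moreover, $F(s)-S_k\le\min\{\Delta_{\rm sq},\Delta_{\rm prod},\Delta_{\rm osc}\}$.*

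*Proof.* **Product bound.** Put $V_j=v_1\cdots v_j$ and $V_0=1$. Telescoping gives $V_k/\hat S_k-1=\sum_j(V_j/\hat S_j)(1-\hat s_j/v_j)$. Hence

$$F(v)-V_k=\sum_j\frac{\hat S_k}{\hat S_j}V_{j-1}\Big(\frac{\rho_j\hat S_j}{V_j}-1\Big)(v_j-\hat s_j).$$

The first two factors are at most one, which proves the first claim. Applying it at $v=\sigma$ and at $v=s$, and using $\prod_js_j\le S_k$, gives the bound $\Delta_{\rm prod}$.

**Squared bound.** With $u_j=\hat s_j/\sigma_j$,

$$F(\sigma)-S_k=\hat S_k\Big[1+\sum_j\rho_j-\sum_j\rho_ju_j-\prod_ju_j^{-1}\Big].\tag{5}$$

The $k+1$ subtracted numbers have product $\prod_j\rho_j$. By the arithmetic–geometric mean inequality, their sum is at least $(k+1)g$. This gives $\Delta_{\rm sq}$. Its stated upper bound follows from $g\ge1+\log g$.

**Bound uniform in $k$.** Let $c=\min_j\rho_j$. Apply $\exp(y)\ge c(1+y-\log c)$ at $y=-\sum_j\log u_j$. Using $\log u\le u-1$, the bracket in (5) is at most

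$$1-c+c\log c+\sum_j\{\rho_j(1-u_j)+c\log u_j\}\ \le\ (1-c)^2+\sum_j(\rho_j-c)(1-u_j).$$

Now $u_j\ge\hat s_j$ and (4) give $\Delta_{\rm osc}$. ∎

### A.2 PROOFS OF THEOREM 3.1 AND COROLLARY 3.1

We use Theorem 4 of Maurer & Pontil (2009). For $n\ge2$ i.i.d. variables in $[0,1]$ with unbiased sample variance $\hat V$, with probability at least $1-\delta$ the expectation exceeds the sample mean by at most

$$\sqrt{2\hat V\log(2/\delta)/n}+7\log(2/\delta)/\{3(n-1)\}.$$

After rescaling, $\hat\alpha^+(\tau)\ge1-\mathbb E\phi_\tau$ with probability at least $1-\delta$, for each fixed $\tau$.

Let $\tau^*$ be the first grid point with $\mathbb E\phi_\tau<1-\alpha$, if one exists. With probability at least $1-\delta$, we have $\hat\alpha^+(\tau^*)>\alpha$. On that event, or surely if $\tau^*$ does not exist, any selected point satisfies $\mathbb E\phi_\tau\ge1-\alpha$. Its coverage is $\mathbb E S_k$, so Lemma A.2 proves the theorem. The fallback $\hat L=0$ has coverage one.

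Now suppose $\hat S_k\equiv1-\alpha$. The inequality $\mathbb E\phi_\tau\ge1-\alpha$ is preserved when all weights are multiplied by $c>0$. Lemma A.2, applied to the rescaled weights, gives on the same event

$$\mathbb E S_k\ge(1-\alpha)\Big[(k+1)c^{k/(k+1)}\,\mathbb E g-c\sum_j\mathbb E\rho_j\Big]\qquad\text{for all }c>0.$$

The choice $c=(k\,\mathbb E g/\sum_j\mathbb E\rho_j)^{k+1}$ makes the bracket equal to $A$. For $k=1$, $1-A$ is the variance of $\sqrt{\rho_1/\mathbb E\rho_1}$, which is at most its mean squared distance from one. ∎

### A.3 PROOF OF THEOREM 3.2

We always have $\hat V_\tau\le R^2n/\{4(n-1)\}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, $\hat\alpha^+(\tau)\le1-\mathbb E F(s)+\epsilon_n$ on the whole grid. A point with $\hat\alpha^+(\tau)>\alpha$ therefore has $1-\mathbb E F(s)>\alpha-\epsilon_n$.

The first claim follows from $F(s)\ge\prod_js_j-\operatorname{Rem}(s)$ and (3). For the second, (2) and $\rho_j\le\gamma S_j$ give

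$$F(\sigma)-F(s)\le(\kappa-1)\sum_j\rho_j(1/\sigma_j-1)\le\gamma(\kappa-1)(1-S_k).$$

Combine this with $F(\sigma)\ge S_k-\operatorname{Rem}(\sigma)$. ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 HIDING A MIXTURE IN THE COVARIATE

A *component* is a law of an independent pair $(T,C)$. Its *observed law* is the law of $(\tilde T,e)$. Write $Q^\circ$ for the observed law of the reference. Any observed law with sub-densities $h_1,h_0$ and survival function $H$ comes from a component, namely the one with hazards $h_1/H$ and $h_0/H$ (Tsiatis, 1975).

The next lemma uses a standard device; see Robins & Ritov (1997) and Barber (2020).

**Lemma B.1.** *Let $P_{x,u}$, for $x,u\in[0,1)$, be a measurable family of components whose observed laws satisfy $\int_0^1Q_{x,u}\,du=Q^\circ$ for every $x$. Let $\mathcal F$ consist of the distributions with $(T,C)\mid X=x\sim P_{x,u(x)}$, where $u(\cdot)$ is measurable and $u(X)$ is uniform. For every rule and every $q$,*

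$$\sup_{P\in\mathcal F}P(\hat L\ge q)\ge P^\circ(\hat L\ge q).$$

*Proof.* Draw independent uniforms $\xi_0,\dots,\xi_{d-1}$, and set $u(x)=dx+\xi_{\lfloor dx\rfloor}\bmod1$. Every realization defines a member of $\mathcal F$. Except with probability at most $n^2/d$, the observed covariates lie in distinct cells of length $1/d$. Given such covariates, the values $u(X_i)$ are independent uniforms, so the pairs $(\tilde T_i,e_i)$ are i.i.d. $Q^\circ$. The average of $P(\hat L\ge q)$ over $\xi$ is thus at least $P^\circ(\hat L\ge q)-n^2/d$. Let $d\to\infty$. ∎

We use the following consequence.

$(*)$ *Suppose a rule has coverage at least $c$ with probability at least $1-\delta$ throughout $\mathcal F$, while $P(T\ge q)<c$ throughout $\mathcal F$. Then $P^\circ(\hat L\ge q)\le\delta$.*

### B.2 PROOF OF THEOREM 3.3

In each part we write $Q^\circ$ as a finite mixture of observed laws that do not depend on $x$. The averaged survival function $\bar S$ of $T$ will be continuous, and it is the marginal survival function throughout $\mathcal F$. If $c>\bar S(q_\alpha)$, choose $q<q_\alpha$ with $\bar S(q)<c$. Exactness gives $P^\circ(\hat L\ge q)\to1$, so Lemma B.1 shows that $c$ is unattainable.

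**(a)** Put $\sigma^\circ=(1-\alpha)^{1/k}$. For each $\rho$ in the support of $\nu$, set

$$\sigma_j=\sigma^\circ\rho_j\,\frac{\mathbb E_\nu g}{g},\qquad G_j=\frac{\rho_jH^\circ(t_j)}{\sigma_1\cdots\sigma_j}.$$

As $\varepsilon_0\to0$, these tend uniformly to $\sigma^\circ$ and $(k+1-j)/(k+1)$. For small $\varepsilon_0$, therefore, $0<\sigma_j<1$ and $1>G_1>\dots>G_k>0$.

Let $C$ have the reference support, with $\mathbb P(C\ge t_j)=G_j$. Let $\mathbb P(T\ge t_j)=\sigma_1\cdots\sigma_j$, with the reference conditional law of $T$ inside each interval and beyond $t_k$. This component has $H_j=\rho_jH^\circ(t_j)$. Since $\kappa=1$,

$$H_j+a_j=\frac{H_j}{\sigma_j}=\frac{H^\circ(t_j)}{\sigma^\circ}\cdot\frac{g}{\mathbb E_\nu g}.$$

Both quantities average to their reference values.

The observed law is affine in $(H_j,a_j)_j$. Indeed, it consists of censoring atoms of mass $H_{j-1}-H_j-a_j$ at $t_{j-1}$, and of fixed event distributions with masses $a_1,\dots,a_k,H_k$. The mixture is therefore $Q^\circ$. Finally, $\prod_j\sigma_j=(1-\alpha)g(\mathbb E_\nu g)^k$, so $\bar S(q_\alpha)=(1-\alpha)A$.

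**(b)** Mix two components equally, with $C\in\{0,\infty\}$ and $\mathbb P_\pm(C=\infty)=(1\pm\varepsilon)/2$. Set

$$\mathbb P_+(T<q_\alpha)=0,\qquad \mathbb P_-(T<q_\alpha)=\frac{2\alpha}{1-\varepsilon},$$

and keep the reference conditional laws on both sides of $q_\alpha$. The mixture has censoring mass $1/2$, and observed event mass $\alpha/2$ before $q_\alpha$. Hence it equals $Q^\circ$. Both components meet the relative error conditions, and $\bar S(q_\alpha)=1-\alpha/(1-\varepsilon)<1-\alpha-\alpha\varepsilon$. ∎

### B.3 A DECOMPOSITION THAT PRESERVES $k$ REGRESSIONS

Assume the conditions of Theorem 3.4. Write $\lambda=\lambda_T+\lambda_C$, $\pi=\lambda_T/\lambda$, and $J(q)=\int_0^q\sqrt{\lambda_T\lambda_C}$.

**Lemma B.2.** *Let $q\in[q_\alpha/2,q_\alpha]$, let $k\ge0$ and $m\ge2$ be integers, and fix $k$ labels. There is a family as in Lemma B.1 in which each $P_{x,u}$ has the reference label means at $x$, satisfies $\sup_t|H(t)-H^\circ(t)|=O(1/m)$, and obeys*

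$$\log P_{x,u}(T\ge q)\le\log S^\circ(q)-\frac{J(q)^2}{2(k+m+1)}+O(m^{-2}).$$

*The constants depend only on $P^\circ$ and $\alpha$.*

*Proof.* **Construction.** Put $N=m^2$, $r_i=iq/N$, and $I_i=[r_{i-1},r_i)$ for $1\le i\le N$. Let $I_0=I_{N+1}=\emptyset$. The blocks

$$B_i=\{e=0,\ \tilde T\in I_i\}\cup\{e=1,\ \tilde T\in I_{i+1}\},\qquad0\le i\le N,$$

partition $\{\tilde T<q\}$. Inside each block, censorings precede events.

Let $Q_\theta$ multiply $Q^\circ$ by $\theta_i\ge0$ on $B_i$, with $\theta_0=\theta_N=1$, and leave it unchanged on $\{\tilde T\ge q\}$. Let $U_i$ be the $Q_\theta$-mass of $\{\tilde T\ge q\}\cup\bigcup_{l>i}B_l$, and put $U(t)=U_i$ on $[r_i,r_{i+1})$.

Divide $\{1,\dots,N-1\}$ into $m$ runs of at most $m$ consecutive indices. Require the following quantities to keep their values at $\theta\equiv1$:

- the total mass of each run;
- the $k$ label means at $x$;
- the integral $\int_0^q\pi'U/H^\circ$.

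These are $k+m+1$ linear equations in $\theta$.

We now apply Carathéodory's elimination, starting from $\theta\equiv1$. If more than $k+m+1$ free coordinates are positive, some nonzero vector supported on them solves the homogeneous equations. The run constraints force this vector to have both signs. Move along it, forward or backward, until a coordinate vanishes, choosing the direction at random so that the mean is preserved.

After at most $N$ steps, at most $k+m+1$ free coordinates are positive, and $\mathbb E\theta\equiv1$. Gaussian elimination makes each step measurable in $x$, and the random choices can be generated from $u$. This defines $Q_{x,u}$, and hence $P_{x,u}$.

**Approximation.** Each run has mass $O(1/m)$, so $U=H^\circ+O(1/m)$. At $\theta\equiv1$ the error is $O(1/N)$. On $I_{i+1}$, the survival function of $Q_\theta$ lies between $U_{i+1}$ and $U_{i-1}$, and from $q$ onward it equals $H^\circ$. This proves the claim about $H$.

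Let $y_i=\log(U_{i-1}/U_i)$, where $U_{-1}=1$ and $U_N=H^\circ(q)\ge H^\circ(q_\alpha)>0$. Then $y_i=O(1/m)$, both $y_0$ and $y_N$ are $O(1/N)$, and $\sum_iy_i=O(1)$. For continuously differentiable $\psi$, summation and integration by parts give

$$\sum_{i=0}^N\psi(r_i)y_i=\int_0^q\psi\lambda+\int_0^q\psi'\log(U/H^\circ).$$

The last integral is $O(1/m)$. For $\psi=\pi$ it is $O(m^{-2})$. To see this, write $\log(U/H^\circ)=U/H^\circ-1+O(m^{-2})$; the final constraint makes the integral of the linear part $O(1/N)$.

The event fraction $\pi_i=Q^\circ(e=1\mid B_i)$ equals $\pi(r_i)+O(1/N)$ for $0<i<N$. Both $\pi_i$ and $\pi$ are bounded away from $0$ and $1$ there. Taking $\psi=\pi$ and $\psi=\sqrt{\pi(1-\pi)}$, and summing over $0<i<N$, we obtain

$$\sum_i\pi_iy_i=-\log S^\circ(q)+O(m^{-2}),\qquad\sum_i\sqrt{\pi_i(1-\pi_i)}\,y_i=J(q)+O(1/m).\tag{6}$$

**Accumulated hazard.** At time $t\in I_{i+1}$, the mass at risk is at most $U_i$ plus the event mass of $B_i$ that remains after $t$. The event hazard accumulated on $I_{i+1}$ is therefore at least

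$$\log\Big\{1+\frac{\pi_i(U_{i-1}-U_i)}{U_i}\Big\}=\log\{1+\pi_i(\exp(y_i)-1)\}\ \ge\ \pi_iy_i+\tfrac12\pi_i(1-\pi_i)y_i^2\exp(-y_i).$$

The inequality follows from Taylor's theorem, since the second derivative of the middle expression in $y$ is at least $\pi_i(1-\pi_i)\exp(-y)$.

Sum over $0<i<N$. At most $k+m+1$ of these $y_i$ are nonzero. By Cauchy–Schwarz and (6),

$$-\log P_{x,u}(T\ge q)\ \ge\ -\log S^\circ(q)-O(m^{-2})+\frac{J(q)^2-O(1/m)}{2(k+m+1)}.$$

This proves the lemma. ∎

### B.4 PROOF OF THEOREM 3.4

**(a)** Under $Q^\circ$, let $a$ and $b$ be the masses of events and of censorings before $q$. Thus $a+b=1-H^\circ(q)$. Define an observed law $Q_u$ with $Q_u(e=1)=p$ as follows.

- Given $e=1$, condition the reference law on $\tilde T<q$ if $u<a/p$, and on $\tilde T\ge q$ otherwise.
- Given $e=0$, do the same with the threshold $b/(1-p)$.

These laws average to $Q^\circ$.

If $u$ is below both thresholds, then $H(t)=O(q-t)$ while the event sub-density is bounded below. The event hazard diverges, so $T<q$ almost surely. If $b/(1-p)\le u<a/p$, then $T<q$ with probability at least $p$. The average miscoverage at $q$ is thus at least

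$$\min\Big\{\frac ap,\frac b{1-p}\Big\}+p\Big(\frac ap-\frac b{1-p}\Big)_+=\min\{a/p,\ a+b\}=\alpha^*_{\rm fused}.$$

Now apply $(*)$.

**(b), lower bound.** It suffices to treat large $k$. Take $m=\lceil k^{2/3}\rceil$ in Lemma B.2, and choose $q$ by

$$\log S^\circ(q)=\log(1-\alpha)+J^2/(2k)-c'k^{-4/3}.$$

Then $0\le q_\alpha-q=O(1/k)$ and $J(q)=J+O(1/k)$. Also $(k+m+1)^{-1}=k^{-1}-O(k^{-4/3})$. For a large enough constant $c'$, every component has $P_{x,u}(T\ge q)<1-\alpha$. By $(*)$, we have $\hat L<q$ with $P^\circ$-probability at least $1-\delta$. The coverage is then at least $S^\circ(q)$, as claimed.

**(b), attainment.** For $q\in[q_\alpha/2,q_\alpha]$, choose knots with $J(t_j)=jJ(q)/k$. Their spacings $d_j$ are $O(1/k)$. Under $P^\circ$,

$$\frac1{s_j}-\frac1{\sigma_j}=\int_{t_{j-1}}^{t_j}\lambda_T(t)\Big\{\exp\Big(\int_t^{t_j}\lambda\Big)-\exp\Big(\int_t^{t_j}\lambda_T\Big)\Big\}dt=\tfrac12\lambda_T(t_j)\lambda_C(t_j)d_j^2+O(d_j^3).$$

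The right side equals $J(q)^2/(2k^2)+O(k^{-3})$. Since $\sigma_j=1-O(1/k)$,

$$\log\prod_js_j=\log S^\circ(q)-J(q)^2/(2k)+O(k^{-2}).$$

Choose $q$ by $\log S^\circ(q)=\log(1-\alpha)+J^2/(2k)+c''k^{-2}$, with $c''$ large enough that $\prod_js_j>1-\alpha$.

Run Algorithm 1 with the single candidate $q$, weights $1/H^\circ(t_j)$, and the reference values of $s_j$ as guesses. Whenever the regressions of $Y_1,\dots,Y_k$ match the reference, all $\rho_j$ equal one. Theorem 3.1 then gives validity. Under $P^\circ$, we have $\mathbb E\phi=\prod_js_j>1-\alpha$, so $q$ is returned with probability tending to one.

**(c)** Use Lemma B.2 with $k=0$, and choose $q$ by $\log S^\circ(q)=\log(1-\alpha)+J^2/(8m)$. There are constants $m_0,c_1,c_2>0$ such that, for $m\ge m_0$, every component satisfies

$$P_{x,u}(T\ge q)\le1-\alpha-c_1/m,\qquad\sup_{t\le q_\alpha}|H(t)/H^\circ(t)-1|\le c_2/m.$$

Take $m=\max\{m_0,\lceil2Kc_2^2/c_1\rceil\}$. Throughout $\mathcal F$, the rule then guarantees coverage $1-\alpha-c_1/(2m)$, which exceeds $P(T\ge q)$. By $(*)$, with $P^\circ$-probability at least $1-\delta$, its coverage is at least

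$$S^\circ(q)\ge1-\alpha+\frac{(1-\alpha)J^2}{8m}.$$

Since $m=O(K)$, the proof is complete. ∎
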